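\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,bm}
\usepackage{algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bfseries A Short Convergence Proof for One-Bit Weight-Balancing and Two-Bit Average Consensus Over Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-bit weight-balancing algorithm of Lee, Michelusi, and Scutari (2018) is revisited. Their main theorem states that, on a fixed strongly connected digraph and with a particular dyadic step-size, the weights converge to a balanced matrix and the total imbalance after $k$ iterations is $O(1/k)$. This paper gives a short, self-contained proof. The weights never cross a fixed balanced assignment, so their total growth is finite. This forces iterations at which no weight changes, and at those iterations the imbalance is at most a constant times the step-size. The proof applies to every positive step-size of exact order $1/k$, and it identifies the limit. A short proof of the companion theorem on two-bit average consensus is also given. As in the original, it requires the initial average to lie in the quantization range, and the consensus step-size to be square-summable but not summable.
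\end{abstract}

\section{Introduction}
A weighted digraph is balanced when the weight entering each node equals the weight leaving it. Many distributed averaging and optimization methods need this property, so one would like the nodes to establish it themselves, using short messages that travel only along the edges. Lee, Michelusi, and Scutari \cite{LMS18} showed that, on a fixed strongly connected digraph, one broadcast bit per node and iteration is enough. With a second bit, the nodes also converge to the exact average of their initial values, provided that it lies in the quantization range. Their algorithms are simple, but the analysis is long. The purpose of this paper is to shorten it.

\subsection{Related works}
\noindent\textbf{Distributed weight-balancing}:
The proof of the main theorem of \cite{LMS18} (Theorem III.2 there) passes through seven lemmas and two propositions. It isolates an event that lowers the total imbalance and sorts the nodes by their distance from the nodes of negative balance. A potential modeled on positional notation then bounds the waiting time for that event by $N^{2N}$, where $N$ is the number of nodes. For this, the balances must be integer multiples of the step-size. The rate and the boundedness of the weights need further arguments. The journal version \cite{LMS21} treats a variant with signed, multi-bit messages by the same method. We know of no other proof.

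Balancing with one common weight on all edges leaving a node is studied, without quantization, by Charalambous and Hadjicostis \cite{CH12} and by Makhdoumi and Ozdaglar \cite{MO16}. We use the same description of the weights.

\noindent\textbf{Chip-firing}:
For a constant step-size, the update in \cite{LMS18} is the parallel version \cite{Pri94} of the chip-firing game on digraphs of Bj\"orner and Lov\'asz \cite{BL92}, with negative piles allowed. The positive null vector of the Laplacian is a basic tool in \cite{BL92}. Our bound on the weights adapts the \emph{least action principle} for sandpiles; see Fey, Levine, and Peres \cite[Lemma 2.3]{FLP10}, who attribute the name to Dhar. To our recollection, a similar comparison with balanced weights underlies the analysis of integer balancing under delays in \cite[Ch.~4]{Rik18}.

\noindent\textbf{Distributed average consensus}:
The consensus proof in \cite{LMS18} uses the squared error as a Lyapunov function, together with a separate lemma that bounds the iterates. We use instead the integral of the clipping function. Integral Lyapunov functions of this kind were used by Lim and Ahn \cite{LA16} for consensus with saturated outputs.

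\subsection{Summary of the main contribution}
The algorithms and the two convergence theorems are due to \cite{LMS18}. Our contribution is a simpler analysis, which for weight-balancing has three steps.
\begin{enumerate}
\item The weights never decrease, and they stay below a fixed balanced assignment.
\item The total imbalance never increases. This is the easy part of \cite[Lemma III.4]{LMS18}, and we reprove it.
\item By the first step, the weights have only a finite amount of growth available. Hence, for large $k$, there is an iteration between $k/2$ and $k$ at which no weight changes. At that iteration every balance is below its threshold, so the total imbalance is $O(1/k)$.
\end{enumerate}
The simplification comes from the third step: we never need to know when the imbalance drops, or by how much. The decreasing event, the distance layers, the positional potential, and the integrality of the balances are all dispensed with. In particular, the proof covers the step-size $1/(k+1)$, for which \cite{LMS18} reports that guarantees are hard to obtain. We make no claim about the signed variant in \cite{LMS21}, whose weights can decrease.

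Section~\ref{sec:not} fixes notation. Section~\ref{sec:wb} proves the weight-balancing theorem, and Section~\ref{sec:ac} the consensus theorem. Section~\ref{sec:ex} gives an example in which the rate is attained, and Section~\ref{sec:con} concludes.

\section{Notation and Background}\label{sec:not}
\subsection{Notation}
Iterations are indexed by $\mathbb Z_+=\{0,1,\dots\}$. We write $\mathcal I\{\cdot\}$ for the indicator function, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. Vector inequalities are entrywise. If the entries of $\mathbf u$ sum to zero, then
\begin{equation}\label{eq:half}
\|\mathbf u\|_1=2\sum_i\max\{u_i,0\}=-2\sum_i\min\{u_i,0\}.
\end{equation}

\subsection{Basic graph-related definitions}
Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, without self-loops. It is \emph{strongly connected}: every node can be reached from every other along a directed path. Node $i$ has in-neighbors $\mathcal N_i^-=\{j:(j,i)\in\mathcal E\}$, out-neighbors $\mathcal N_i^+=\{j:(i,j)\in\mathcal E\}$, and out-degree $d_i^+=|\mathcal N_i^+|\ge1$. A \emph{weight matrix} $\mathbf A=(a_{ij})$ has $a_{ij}\ge0$ for $(j,i)\in\mathcal E$, and $a_{ij}=0$ otherwise.

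\begin{definition}[Balance and imbalance]
The in-flow and out-flow of node $i$ are $S_i^-=\sum_j a_{ij}$ and $S_i^+=\sum_j a_{ji}$. Its \emph{balance} is $b_i=S_i^--S_i^+$. With $\bm\epsilon=(|b_i|)_{i=1}^N$, the \emph{total imbalance} is $\|\bm\epsilon\|_1$. The matrix $\mathbf A$ is \emph{weight-balanced} if $\bm\epsilon=\mathbf 0$.
\end{definition}

Each weight enters one in-flow and one out-flow, so $\sum_i b_i=0$, and \eqref{eq:half} applies to $\mathbf b=(b_i)_{i=1}^N$.

\section{Distributed One-Bit Weight-Balancing}\label{sec:wb}
Algorithm~\ref{alg:wb} is the first algorithm of \cite{LMS18}, run without stopping. The quantities $S_i^\pm(k)$, $b_i(k)$, and $\bm\epsilon(k)$ are those of the weight matrix $\mathbf A(k)$.

\begin{algorithm}[h]
\caption{One-bit weight-balancing \cite{LMS18}}\label{alg:wb}
\begin{algorithmic}
\State Start from $a_{ij}(0)=\mathcal I\{(j,i)\in\mathcal E\}$. For $k=0,1,\dots$:
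\State \texttt{(S.1)} Node $i$ sends its out-neighbors the bit
\begin{equation}\label{eq:bit}
n_i(k)=\mathcal I\{b_i(k)\ge d_i^+\gamma(k)\}.
\end{equation}
\State \texttt{(S.2)} Node $i$ updates its incoming weights and its balance:
\begin{align}
a_{ij}(k+1)&=a_{ij}(k)+\gamma(k)n_j(k),\quad j\in\mathcal N_i^-,\label{eq:a}\\
b_i(k+1)&=b_i(k)-\gamma(k)d_i^+n_i(k)\nonumber\\
&\quad+\gamma(k)\sum_{j\in\mathcal N_i^-}n_j(k).\label{eq:b}
\end{align}
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:gamma}
There are constants $0<c_1\le c_2$ such that
\[
\frac{c_1}{k+1}\le\gamma(k)\le\frac{c_2}{k+1},\qquad k\in\mathbb Z_+.
\]
\end{assumption}

The step-size of \cite{LMS18} is
\begin{equation}\label{eq:dyadic}
\gamma(k)=2^{-n}\quad\text{for }2^n\le k+1<2^{n+1},\ n\in\mathbb Z_+.
\end{equation}
It satisfies the assumption with $c_1=1$ and $c_2=2$, so the following statement contains \cite[Theorem III.2]{LMS18}.

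\begin{theorem}\label{thm:wb}
Run Algorithm~\ref{alg:wb} on a strongly connected digraph $\mathcal G$, under Assumption~\ref{as:gamma}.

\noindent\texttt{(a) Asymptotic convergence}: $\mathbf A(k)$ converges to a weight-balanced matrix $\mathbf A^\infty$.

\noindent\texttt{(b) Convergence rate}: $\|\bm\epsilon(k)\|_1=O(1/k)$. More precisely, there is $\bar k$, depending on $\mathcal G$ and on the step-size, such that
\[
\|\bm\epsilon(k)\|_1\le\frac{4c_2|\mathcal E|}{k+2},\qquad k\ge\bar k.
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:wb}}
By \eqref{eq:a}, all edges leaving node $j$ carry the same weight $w_j(k)$, where $w_j(0)=1$ and $w_j(k+1)=w_j(k)+\gamma(k)n_j(k)$. Thus $\mathbf b(k)=\mathbf B\mathbf w(k)$, where
\[
(\mathbf B\mathbf u)_i\triangleq\sum_{j\in\mathcal N_i^-}u_j-d_i^+u_i.
\]
We need one standard fact, whose proof is included for completeness.

\begin{lemma}\label{lem:v}
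There is $\mathbf v$ with $\mathbf B\mathbf v=\mathbf 0$ and $\min_i v_i=1$.
\end{lemma}
\begin{IEEEproof}
Since $\mathbf 1^T\mathbf B=\mathbf 0^T$, there is $\mathbf u\ne\mathbf 0$ with $\mathbf B\mathbf u=\mathbf 0$. Put $v_i=|u_i|$. The entries of $\mathbf B\mathbf v$ are nonnegative by the triangle inequality, and they sum to zero, so $\mathbf B\mathbf v=\mathbf 0$. If $\mathbf v$ vanished at a node, it would vanish at its in-neighbors, and hence everywhere by strong connectivity. So all $v_i$ are positive, and we rescale.
\end{IEEEproof}

\smallskip
\noindent\underline{Step 1}: \emph{$\mathbf w(k)\le\mathbf v$ for all $k$.}
This holds for $k=0$; assume it for $k$. If $n_i(k)=0$, then $w_i$ does not change. If $n_i(k)=1$, then \eqref{eq:bit} gives
\begin{align*}
d_i^+w_i(k+1)&\le d_i^+w_i(k)+b_i(k)\\
&=\sum_{j\in\mathcal N_i^-}w_j(k)\le\sum_{j\in\mathcal N_i^-}v_j=d_i^+v_i.
\end{align*}

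\noindent\underline{Step 2}: \emph{$\|\bm\epsilon(k)\|_1$ is nonincreasing.}
By \eqref{eq:b} and \eqref{eq:bit},
\[
b_i(k+1)\ge b_i(k)-\gamma(k)d_i^+n_i(k)\ge\min\{b_i(k),0\}.
\]
So $\min\{b_i(k),0\}$ is nondecreasing in $k$, and \eqref{eq:half} gives the claim.

\smallskip
\noindent\underline{Step 3}: \emph{Conclusion.}
Call iteration $t$ \emph{idle} if $n_i(t)=0$ for all $i$. Any other iteration raises $\sum_i w_i$ by at least $\gamma(t)$. Hence, by Step~1,
\begin{equation}\label{eq:budget}
\sum_{t\text{ not idle}}\gamma(t)\le\sum_{i=1}^N(v_i-1)<\infty.
\end{equation}
Choose $\bar k$ so that the terms of this series with $t\ge\bar k/2$ sum to less than $c_1/2$, and let $k\ge\bar k$. There are at least $(k+1)/2$ integers $t\in[k/2,k]$, and each has $\gamma(t)\ge c_1/(k+1)$. Their step-sizes sum to at least $c_1/2$, so one such $t$ is idle. For this $t$, we have $b_i(t)<d_i^+\gamma(t)$ for every $i$. By Step~2 and \eqref{eq:half},
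\begin{equation}\label{eq:idle}
\|\bm\epsilon(k)\|_1\le\|\bm\epsilon(t)\|_1\le2|\mathcal E|\gamma(t)\le\frac{4c_2|\mathcal E|}{k+2}.
\end{equation}
This proves (b). The weights are nondecreasing and, by Step~1, bounded. They therefore converge, and by (b) the limit is weight-balanced. This proves (a).\hfill$\square$

\begin{remark}[The limit]\label{rem:limit}
We have $a^\infty_{ij}=v_j$ for all $(j,i)\in\mathcal E$. Indeed, $\mathbf v-\lim_k\mathbf w(k)$ is a nonnegative null vector of $\mathbf B$, and it vanishes at any node with $v_i=1$. As in Lemma~\ref{lem:v}, it vanishes everywhere.
\end{remark}

\begin{remark}[Other step-sizes]
Statement (a) holds whenever $\gamma(k)>0$, $\gamma(k)\to0$, and $\sum_k\gamma(k)=\infty$. In that case \eqref{eq:budget} yields infinitely many idle iterations, and the first two inequalities in \eqref{eq:idle} give $\|\bm\epsilon(k)\|_1\to0$.
\end{remark}

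\section{Distributed Quantized Average Consensus}\label{sec:ac}
Each node now also holds a given real number $y_i(0)$, and the goal is to compute $\bar y\triangleq\frac1N\sum_i y_i(0)$. Fix $q_{\min}<q_{\max}$, and write $\operatorname{clip}(t)=\min\{\max\{t,q_{\min}\},q_{\max}\}$. Algorithm~\ref{alg:ac} is the second algorithm of \cite{LMS18}.

\begin{algorithm}[h]
\caption{Two-bit average consensus \cite{LMS18}}\label{alg:ac}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:wb}. In addition, at iteration $k$:
\State \texttt{(S.1)} Node $i$ sets $\tilde y_i(k)=\operatorname{clip}(y_i(k))$ and sends its out-neighbors a random $x_i(k)\in\{q_{\min},q_{\max}\}$. Given the past, $x_i(k)=q_{\max}$ with probability $\frac{\tilde y_i(k)-q_{\min}}{q_{\max}-q_{\min}}$.
\State \texttt{(S.2)} Node $i$ updates its estimate:
\begin{align}
y_i(k+1)&=y_i(k)+\alpha(k)b_i(k)x_i(k)\nonumber\\
&\quad+\alpha(k)\sum_{j\in\mathcal N_i^-}a_{ij}(k)\big(x_j(k)-x_i(k)\big).\label{eq:y}
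\end{align}
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{as:mean}
$\bar y\in[q_{\min},q_{\max}]$.
\end{assumption}

\begin{assumption}\label{as:alpha}
The deterministic step-sizes $\alpha(k)>0$ satisfy $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$.
\end{assumption}

\begin{theorem}\label{thm:ac}
Run Algorithm~\ref{alg:ac} on a strongly connected digraph $\mathcal G$, under Assumptions~\ref{as:gamma}, \ref{as:mean}, and \ref{as:alpha}.

\noindent\texttt{(a) Almost sure convergence}: $\mathbf y(k)\to\bar y\mathbf 1$ with probability one.

\noindent\texttt{(b) Convergence in mean}: $\mathbb E\big[\|\mathbf y(k)-\bar y\mathbf 1\|^r\big]\to0$ for every $r\ge1$.
\end{theorem}

The case $r=2$ gives \cite[Theorem IV.3]{LMS18}; higher moments are announced in the abstract of that paper. Besides Theorem~\ref{thm:wb}, we use the following textbook fact. It combines the convergence of $L^2$-bounded martingales with the maximal Azuma--Hoeffding inequality \cite[Sec.~12.1 and E14.2]{Wil91}.

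\smallskip
\noindent\textbf{Fact.} \emph{Let $M(k)$ be a martingale with $M(0)=0$ and $|M(k+1)-M(k)|\le\delta_k$, where the $\delta_k>0$ are constants with $\sigma^2=\sum_k\delta_k^2<\infty$. Then $M(k)$ converges almost surely, and $M^*=\sup_k|M(k)|$ satisfies $\mathbb P(M^*>\lambda)\le2e^{-\lambda^2/(2\sigma^2)}$ for $\lambda>0$. In particular, all moments of $M^*$ are finite.}

\subsection{Proof of Theorem~\ref{thm:ac}}
With $\mathbf L(k)=\operatorname{diag}(S_1^+(k),\dots,S_N^+(k))-\mathbf A(k)$, the update \eqref{eq:y} reads
\[
\mathbf y(k+1)=\mathbf y(k)-\alpha(k)\mathbf L(k)\mathbf x(k).
\]
The matrices $\mathbf L(k)$ are deterministic and, by Theorem~\ref{thm:wb}, bounded. Since $\mathbf 1^T\mathbf L(k)=\mathbf 0^T$, the average of $\mathbf y(k)$ is always $\bar y$. We may assume that $h\triangleq q_{\max}-\bar y>0$. Otherwise, negate $\mathbf y$, $\mathbf x$, and the quantization interval, which leaves the form of the algorithm unchanged.

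\smallskip
\noindent\underline{Step 1}: \emph{A Lyapunov function.}
Define
\[
\Phi(t)=\int_{\bar y}^t(\operatorname{clip}(\tau)-\bar y)\,d\tau,\qquad W(k)=\sum_i\Phi(y_i(k)).
\]
The derivative $\Phi'$ is nondecreasing and $1$-Lipschitz, and it vanishes at $\bar y$. Hence $0\le\Phi(t)\le(t-\bar y)^2/2$. Put
\[
s(k)=\max_i y_i(k)-\bar y\ge0,\qquad\rho(k)=\min\{s(k),h\}.
\]
Then
\begin{gather}
\|\mathbf y(k)-\bar y\mathbf 1\|\le2Ns(k),\label{eq:s}\\
\tfrac12s(k)\rho(k)\le W(k)\le2N^2s(k)^2.\label{eq:W}
\end{gather}
Here \eqref{eq:s} follows from \eqref{eq:half}, and it gives the upper bound in \eqref{eq:W}. For the lower bound, note that one term of $W$ is $\Phi(\bar y+s)=\int_0^s\min\{\tau,h\}\,d\tau$, which is at least $s\rho/2$ because the integrand is concave.

\smallskip
\noindent\underline{Step 2}: \emph{Descent.}
We omit the argument $k$ where no confusion arises. Since $\Phi'$ is $1$-Lipschitz and $\mathbf 1^T\mathbf L=\mathbf 0^T$,
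\[
W(k+1)\le W(k)-\alpha\,\tilde{\mathbf y}^T\mathbf L\mathbf x+\tfrac12\alpha^2\|\mathbf L\mathbf x\|^2.
\]
The conditional mean of $\mathbf x$ given the past is $\tilde{\mathbf y}$. Thus $\xi(k)\triangleq\alpha\,\tilde{\mathbf y}^T\mathbf L(\tilde{\mathbf y}-\mathbf x)$ is a martingale difference. Expanding the squares shows that
\[
2\,\tilde{\mathbf y}^T\mathbf L\tilde{\mathbf y}=\sum_{i,j}a_{ij}(\tilde y_i-\tilde y_j)^2-\sum_i b_i\tilde y_i^2.
\]
The largest entry of $\tilde{\mathbf y}$ is $\bar y+\rho$, and the smallest is at most $\bar y$. The corresponding nodes are joined by a directed path with fewer than $N$ edges, each of weight at least $1$. By the Cauchy--Schwarz inequality along this path, the first sum is at least $\rho^2/N$. As $\mathbf x$, $\tilde{\mathbf y}$, and $\mathbf L$ are uniformly bounded, there is a deterministic constant $K>0$ such that $|\xi(k)|\le K\alpha(k)$ and
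\begin{equation}\label{eq:descent}
W(k+1)\le W(k)-\frac{\alpha(k)\rho(k)^2}{2N}+\xi(k)+g(k),
\end{equation}
where $g(k)=K\alpha(k)\big(\|\bm\epsilon(k)\|_1+\alpha(k)\big)$. Both $\alpha(k)$ and $\|\bm\epsilon(k)\|_1$ are square-summable, the latter by Theorem~\ref{thm:wb}(b). Hence $G\triangleq\sum_k g(k)<\infty$.

\smallskip
\noindent\textbf{Proof of statement (a):}
The Fact applies to $M(k)=\sum_{t<k}\xi(t)$. Fix an outcome for which $M(k)$ converges. By \eqref{eq:descent},
\[
Z(k)=W(k)+\sum_{t<k}\frac{\alpha(t)\rho(t)^2}{2N}-M(k)-\sum_{t<k}g(t)
\]
is nonincreasing. It is at least $-M^*-G$, so it converges. Moreover, $Z(k)\le Z(0)$ gives
\begin{equation}\label{eq:R}
W(k)+\sum_{t<k}\frac{\alpha(t)\rho(t)^2}{2N}\le R\triangleq W(0)+M^*+G.
\end{equation}
Thus $\sum_t\alpha(t)\rho(t)^2<\infty$. The last three terms of $Z(k)$ all converge, so $W(k)$ converges as well.

Since $\sum_t\alpha(t)=\infty$, we have $\rho(k)\to0$ along a subsequence, and hence $s(k)\to0$ along that subsequence. By the upper bound in \eqref{eq:W}, the limit of $W(k)$ is zero. The lower bound now gives $s(k)\to0$ along the whole sequence, and \eqref{eq:s} proves (a).

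\smallskip
\noindent\textbf{Proof of statement (b):}
If $s(k)>h$, then \eqref{eq:W} and \eqref{eq:R} give $s(k)\le2R/h$. Therefore, by \eqref{eq:s},
\[
\sup_k\|\mathbf y(k)-\bar y\mathbf 1\|\le2N(h+2R/h).
\]
By the Fact, all moments of the right-hand side are finite. Statement (b) follows from (a) by dominated convergence.\hfill$\square$

\section{An Example}\label{sec:ex}
For the step-size \eqref{eq:dyadic}, the order $1/k$ in Theorem~\ref{thm:wb} cannot be improved in general. Take $N=4$ and
\begin{align*}
\mathcal N_1^+&=\{2,3,4\},&\mathcal N_2^+&=\{1,3\},\\
\mathcal N_3^+&=\{1,4\},&\mathcal N_4^+&=\{2,3\}.
\end{align*}
The vector $\mathbf v=(1,\frac65,\frac95,\frac75)$ satisfies $\mathbf B\mathbf v=\mathbf 0$, so $\mathbf w(k)\to\mathbf v$ by Remark~\ref{rem:limit}. Under \eqref{eq:dyadic}, all weights and balances at iteration $k$ are integer multiples of $\gamma(k)$. If $\mathbf b(k)=\mathbf 0$ for some $k$, the weights would stay at dyadic rational values forever and could not converge to $\mathbf v$. Hence some balance is at least $\gamma(k)$. By \eqref{eq:half} and Theorem~\ref{thm:wb}(b),
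\[
\frac{2}{k+1}\le\|\bm\epsilon(k)\|_1\le\frac{72}{k+2},\qquad k\ge\bar k.
\]

\section{Conclusions}\label{sec:con}
On a fixed strongly connected digraph, the convergence of the one-bit algorithm of \cite{LMS18} and its $O(1/k)$ rate follow from an upper bound on the weights, the monotonicity of the imbalance, and the existence of idle iterations. The argument needs only a positive step-size of exact order $1/k$. Under the assumptions of \cite{LMS18} on the average and on the consensus step-size, the consensus theorem then follows from one descent inequality and standard martingale bounds.

\begin{thebibliography}{10}
\bibitem{LMS18}
C.-S. Lee, N. Michelusi, and G. Scutari, ``Limited rate distributed weight-balancing and average consensus over digraphs,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018; arXiv:1809.06440.

\bibitem{LMS21}
C.-S. Lee, N. Michelusi, and G. Scutari, ``Finite rate distributed weight-balancing and average consensus over digraphs,'' \emph{IEEE Trans. Autom. Control}, vol.~66, pp. 4530--4545, 2021; arXiv:1901.00611.

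\bibitem{CH12}
T. Charalambous and C. N. Hadjicostis, ``Distributed formation of balanced and bistochastic weighted diagraphs in multi-agent systems,'' arXiv:1210.4383, 2012.

\bibitem{MO16}
A. Makhdoumi and A. Ozdaglar, ``Graph balancing for distributed subgradient methods over directed graphs,'' arXiv:1603.03461, 2016.

\bibitem{Pri94}
E. Prisner, ``Parallel chip firing on digraphs,'' \emph{Complex Systems}, vol.~8, pp. 367--383, 1994.

\bibitem{BL92}
A. Bj\"orner and L. Lov\'asz, ``Chip-firing games on directed graphs,'' \emph{J. Algebraic Combin.}, vol.~1, pp. 305--328, 1992.

\bibitem{FLP10}
A. Fey, L. Levine, and Y. Peres, ``Growth rates and explosions in sandpiles,'' \emph{J. Stat. Phys.}, vol.~138, pp. 143--159, 2010; arXiv:0901.3805.

\bibitem{Rik18}
A. I. Rikos, ``Distributed weight balancing in directed topologies,'' Ph.D. dissertation, University of Cyprus, 2018; arXiv:1812.04431.

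\bibitem{LA16}
Y.-H. Lim and H.-S. Ahn, ``Consensus with output saturations,'' arXiv:1606.05980, 2016.

\bibitem{Wil91}
D. Williams, \emph{Probability with Martingales}. Cambridge University Press, 1991.
\end{thebibliography}

\end{document}
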